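# Effective Propensities: Exact Minimax Variance and Sharp Tail Bounds for Debiased Recommendation with Independent Users

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust (DR) estimators of a recommender's loss become unstable when propensities are small. StableDR keeps the error bounded by self-normalization, assuming that all exposures are independent. We determine how stable any estimator can be, and we allow arbitrary dependence within a user. Users are independent, and the set of items each one rates follows a known law. Imputation errors are bounded and independent of exposure, with an otherwise arbitrary joint law within each user.

The answer is governed by *effective propensities*, which generally differ from the marginal ones. When all propensities are positive, the DR estimator built from them has exactly the smallest worst-case variance among all unbiased estimators, at every sample size. Without positivity, a smoothed version has an explicit tail bound. For failure probabilities $\eta\le0.1$, no estimator improves this bound by more than a factor of 3. The factor tends to 1, uniformly over exposure laws, when $1\ll\log(1/\eta)\ll U$, where $U$ is the number of users. Both estimators use nonnegative weights and need only one rating per user. For nonrandom error matrices, the upper bounds are unchanged and the lower bounds lose explicit additive terms. We also give generalization bounds for finite model classes, including two cases in which the exposure law is learned from the same data.

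## 1 Introduction

A recommender system is trained on the items that users chose to rate, but it is judged on the whole catalogue. Inverse propensity scoring (IPS) and doubly robust (DR) methods correct this mismatch by dividing each observation by its probability of being observed (Schnabel et al., 2016; Wang et al., 2019). Long-tailed catalogues make these probabilities very small. Li, Zheng and Wu (2023) responded with StableDR, whose estimator (SDR) averages the observed errors with nonnegative, self-normalized weights. Its bias and variance therefore stay bounded however small the propensities are.

Two questions remain. First, boundedness does not tell us how much instability is unavoidable, or which estimator has the least. Second, the analysis takes every exposure indicator to be independent. This already fails in the Coat benchmark used in that paper, where each user rates exactly 24 items. Sessions, slates and variable user activity create further dependence.

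We answer both questions for independent users with known exposure laws. The key quantity is defined by a fixed point. For the usual unweighted loss it reads as follows.

> From each user, retain one rated item of smallest effective propensity. The effective propensity of an item is the probability that it is retained.

Our results hold for bounded errors that are independent of exposure and arbitrarily dependent within a user.

- **Exact variance.** With positive propensities, DR with effective propensities is minimax among all unbiased estimators, linear or not. Its correction for each user also minimizes the worst case of every increasing convex function of its magnitude (Theorem 2).
- **Sharp tails.** Passing the weights through an inverse hyperbolic sine gives an explicit tail bound, with no positivity condition. It is optimal among all estimators up to a factor of 3 for $\eta\le0.1$. Its leading constant is optimal when $1\ll\log(1/\eta)\ll U$ (Theorem 3).
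- **Learning.** The same quantity gives generalization bounds for finite classes, with a lower bound of matching order in the class size (Theorem 4). The upper bounds extend to exposure laws fitted by maximum likelihood over a finite family containing the truth, and to empirical laws within homogeneous user groups (Theorem 5).

Theorems 2 and 3 also cover nonrandom error matrices, up to explicit additive terms. All lower bounds come from one family of error laws, under which a user's retained rating is a sufficient statistic whatever else that user rates.

## 2 Preliminaries

### 2.1 Problem Setting

Let $\mathcal D=\{1,\dots,U\}\times\{1,\dots,I\}$ be the set of user-item pairs. Sums without a stated range run over $\mathcal D$.

**Exposures.** User $u$ rates a random set $\mathcal O_u$ of items, with an arbitrary law $P_u$. The sets are independent across users, and $P$ denotes their joint law. The marginal propensity is $p_{u,i}=\mathbb P(i\in\mathcal O_u)$. The independent Bernoulli model of StableDR is the special case in which every pair is treated as a separate user with one item.

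**Errors.** The prediction error $e_{u,i}$ is observed when $i\in\mathcal O_u$. Fixed imputed errors $\hat e_{u,i}$ are available for all pairs, and $\delta_{u,i}=e_{u,i}-\hat e_{u,i}$. Fix $B>0$. Let $\mathcal M$ be the class of all laws of $e$ such that

- the rows $e_{u,\cdot}$ are independent of each other and of the exposures, and
- $|\delta_{u,i}|\le B$ for all pairs.

Let $\mathcal M_0\subset\mathcal M$ be the subclass of nonrandom matrices, which is the setting of StableDR. The mean errors can be aligned with the propensities in any way. The data are therefore missing not at random in the sense used in that literature.

**Target.** Given $b_{u,i}>0$ with $\sum_i b_{u,i}=1/U$ for each user, define
$$
\mathcal L=\sum b_{u,i}\,\mathbb E e_{u,i},\qquad \hat{\mathcal E}=\sum b_{u,i}\,\hat e_{u,i}.
$$
For $b_{u,i}=1/|\mathcal D|$ and a nonrandom matrix, $\mathcal L$ is the usual ideal loss. The standard DR estimator is
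$$
\hat{\mathcal E}+\sum \mathbf 1\{i\in\mathcal O_u\}\,b_{u,i}\delta_{u,i}/p_{u,i}.
$$

An *estimator* is any function, possibly randomized, of the exposures and the observed errors. It may use $P$, $b$, $\hat e$ and $B$. A maximum over the empty set is zero.

### 2.2 Related Work

**Stabilized debiasing.** Self-normalized IPS (SNIPS; Swaminathan and Joachims, 2015), MRDR (Guo et al., 2021) and StableDR all start from marginal propensities. Kuzborskij et al. (2021) give confidence bounds for self-normalized weighting. Ma et al. (2022) determine the minimax risk, up to constants, for bandits with a known logging policy and one observation per round. Logarithmic damping of large terms goes back to Catoni (2012), and Sakhi et al. (2024) apply it to importance weighting.

**Minimax estimation under general sampling.** The closest exact result is due to Aronow and Lopatto (2026). For nonrandom outcomes, they show that every unbiased estimator has worst-case variance at least $B^2\sum b_{u,i}^2(1/p_{u,i}-1)$. This is attained exactly when the exposure indicators are pairwise independent. Karwa and Airoldi (2026) obtain matching rates under bounded positive dependence.

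For arbitrary designs, Chen, Valiant and Valiant (2020) compute weights within a factor $\pi/2$ of the best weighting rule. They ask for interpretable properties of a design that determine the attainable error. For independent users, Theorems 2 and 3 give such a property, up to the stated additive terms.

Semiparametric theory for non-monotone missingness (Robins et al., 1994; Berrett, 2024) concerns efficiency at a given outcome law, where the optimal estimator generally has no closed form. We solve the worst-case problem explicitly and in finite samples.

**Tools.** The effective propensity vector is a lexicographically optimal flow, or polymatroid base (Megiddo, 1974; Fujishige, 1980). It is also related to the derivative with respect to a capacity of Huber and Strassen (1973). We claim no novelty for this object, only for its statistical role.

The use of a hardest one-dimensional subproblem follows Donoho and Liu (1991) and Juditsky and Nemirovski (2009). The latter obtain near-optimal estimators from a convex program over data laws, whose dimension here would be exponential in $I$. Our hardest family is a cascade of binary symmetric channels, as in Cover (1972). We analyze it by the tilting method of Shannon, Gallager and Berlekamp (1967).

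## 3 Priority Doubly Robust Estimator

We first show that marginal propensities can fail under dependent exposure. We then construct the priority doubly robust (PDR) estimator and establish its optimality.

### 3.1 Motivation

**Marginal weights can be dominated by one user.** They treat many ratings from one user in the same way as single ratings from many users. Normalizing the total weight does not repair this.

**Proposition 1.** *Let $U$ be even, $I=U^2$, $b_{u,i}=1/|\mathcal D|$ and $\hat e\equiv1$. Each user rates all items with probability $1/U$, and otherwise rates one uniformly random item. For the matrix $e_{u,i}=1+(-1)^u$, the IPS, SNIPS, DR and SDR estimators with the true propensities all have error at least $3/5$ with probability at least $\exp(-1)$. For the same exposure law, the PDR estimator below is unbiased and has variance at most $B^2/U$ throughout $\mathcal M$.*

**Each user is a limited resource.** When a user's errors can be strongly correlated, the variance depends on the total weight given to that user. This suggests spending each user's weight on the rated items that are hardest to observe elsewhere.

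### 3.2 Construction

**Step 1 (Compute effective propensities).** A *retention rule* assigns to each nonempty item set $S$ a probability vector $\kappa_u(S)$ supported on $S$. We set $\kappa_u(\emptyset)=0$. For each user, choose a rule that minimizes
$$
\sum_i \frac{\pi_{u,i}^2}{b_{u,i}},\qquad\text{where}\quad \pi_{u,i}=\mathbb E\,\kappa_{u,i}(\mathcal O_u). \tag{1}
$$
The minimizing values $\pi_{u,i}$ are the *effective propensities*. Define the *priorities*
$$
z_{u,i}=b_{u,i}/\pi_{u,i}\in(0,\infty],\qquad Z_u=\max_{i\in\mathcal O_u}z_{u,i}.
$$
Lemma 1 in the Appendix shows that $\pi$ is unique and that only rated items of highest priority are retained. Problem (1) is a convex quadratic program, with one variable for each item in each set of positive probability.

**Step 2 (PDR estimator).** When all propensities are positive, define
$$
\mathcal E_{PDR}=\hat{\mathcal E}+\sum \kappa_{u,i}(\mathcal O_u)\,z_{u,i}\,\delta_{u,i}.
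$$

**Step 3 (Stabilize the weights).** For arbitrary propensities and a level $t>0$, let $\lambda$ attain
$$
\Phi(t)=\min_{\lambda\ge0}\Big\{\lambda t+\sum\Big(\sqrt{b_{u,i}^2+\lambda^2\pi_{u,i}^2}-\lambda\pi_{u,i}\Big)\Big\}. \tag{2}
$$
Set $w_{u,i}=0$ if $\lambda\pi_{u,i}=0$, and otherwise
$$
w_{u,i}=\kappa_{u,i}(\mathcal O_u)\,\lambda\,\operatorname{arsinh}(z_{u,i}/\lambda).
$$
The stabilized estimator and its self-normalized form are
$$
\mathcal E_t=\hat{\mathcal E}+\sum w_{u,i}\delta_{u,i},\qquad
\mathcal E_t^{SN}=\hat{\mathcal E}+\frac{\sum w_{u,i}\delta_{u,i}}{\sum w_{u,i}},
$$
with $0/0=0$.

Suppose the weights are not all zero and satisfy the StableDR constraint $\sum w_{u,i}(\hat e_{u,i}-\hat{\mathcal E})=0$. Then $\mathcal E_t^{SN}=\sum w_{u,i}e_{u,i}/\sum w_{u,i}$, which has the form of SDR.

Three examples with uniform $b$ illustrate Step 1.

- If a user rates at most one item, then $\pi_{u,i}=p_{u,i}$. When this holds for all users, PDR is ordinary DR.
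- If $P_u$ is invariant under permutations of the items, then $\pi_{u,i}=\mathbb P(\mathcal O_u\ne\emptyset)/I$.
- If there are two items, one always rated and the other rated with probability $p\le1/2$, the effective propensities are $1-p$ and $p$. The popular item is ignored whenever the rare one is present.

**Theorem 1 (Double Robustness).** *Build $\mathcal E_{PDR}$ from a fixed working law with positive propensities, obtaining $\hat\kappa$ and $\hat\pi$. Let $\tilde\pi_{u,i}=\mathbb E\,\hat\kappa_{u,i}(\mathcal O_u)$ under the true law. Then, on $\mathcal M$,*
$$
\mathbb E\,\mathcal E_{PDR}-\mathcal L=\sum b_{u,i}\Big(\frac{\tilde\pi_{u,i}}{\hat\pi_{u,i}}-1\Big)\mathbb E\delta_{u,i}.
$$
*In particular, $\mathcal E_{PDR}$ is unbiased if the working law is correct or if $\hat e_{u,i}=\mathbb Ee_{u,i}$ for all pairs.*

### 3.3 Theoretical Analysis of Optimal Stability

In this subsection the estimators are built from the true exposure law. All proofs are in Appendix A.

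**Theorem 2 (Exact Minimax Variance).** *Suppose that all $p_{u,i}>0$, and let*
$$
\sigma^2=\sum b_{u,i}^2/\pi_{u,i}.
$$

*(a) Among all estimators $T$ that are unbiased on $\mathcal M$,*
$$
\min_T\ \sup_{\mathcal M}\operatorname{Var}(T)=B^2\sigma^2,
$$
*and $\mathcal E_{PDR}$ attains the minimum.*

*(b) Among all estimators $T$ that are unbiased on $\mathcal M_0$,*
$$
B^2(\sigma^2-1/U)\ \le\ \inf_T\ \sup_{\mathcal M_0}\operatorname{Var}(T)\ \le\ \sup_{\mathcal M_0}\operatorname{Var}(\mathcal E_{PDR})\ \le\ B^2\sigma^2 .
$$

*(c) Let $T_u$ be any statistic of user $u$'s data that is unbiased for $\sum_i b_{u,i}\delta_{u,i}$ on $\mathcal M_0$. For every convex nondecreasing $\psi:[0,\infty)\to\mathbb R$,*
$$
\sup_{\mathcal M_0}\mathbb E\,\psi(|T_u|)\ \ge\ \mathbb E\,\psi(BZ_u).
$$
*The PDR correction $\sum_i\kappa_{u,i}(\mathcal O_u)z_{u,i}\delta_{u,i}$ attains equality for all such $\psi$ at once.*

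Part (a) says that the familiar inverse-propensity variance formula is exact under any within-user dependence, once $p$ is replaced by $\pi$. Part (c) says that there is no trade-off between the usual measures of a user's influence. One rule minimizes the worst-case second moment, all higher absolute moments and all exponential moments.

In the Bernoulli model, the lower bound in (b) equals that of Aronow and Lopatto. Under dependence it can be much larger. Suppose $b$ is uniform and each user rates everything with probability $p$, and nothing otherwise. Their bound is then $B^2(1/p-1)/(UI)$, while (b) gives $B^2(1/p-1)/U$.

When propensities are extremely small, $\sigma^2$ is large and unbiasedness is too costly. The next theorem compares against all estimators. Let $r(\eta)$ be the infimum of the radii $r$ for which some estimator satisfies
$$
\sup_{\mathcal M}\mathbb P(|T-\mathcal L|>r)\le\eta .
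$$
Define $r_0(\eta)$ in the same way with $\mathcal M_0$.

**Theorem 3 (Sharp Tail Bound).** *Let the laws $P_u$ be arbitrary, with zero propensities allowed. Let $0<\eta<1$ and $t=\log(2/\eta)$.*

*(a) On $\mathcal M$, with probability at least $1-\eta$,*
$$
|\mathcal E_t-\mathcal L|\le B\,\Phi(t).
$$

*(b) If $\eta\le0.1$, then*
$$
\max\Big\{\frac13,\ 1-\frac{2}{\sqrt t}-2\Big(\frac tU\Big)^{1/4}\Big\}\,B\,\Phi(t)\ \le\ r(\eta)\ \le\ B\,\Phi(t).
$$

*(c) If $\eta<1/2$, then $\ r(2\eta)-B\sqrt{2t/U}\le r_0(\eta)\le B\,\Phi(t)$.*

Taking $\lambda=0$ in (2) gives $\Phi(t)\le1$, so the bound stays finite for arbitrarily small propensities. With positive propensities, the inequality $\sqrt{b^2+x^2}-x\le b^2/(2x)$ also gives $\Phi(t)\le\sigma\sqrt{2t}$. This is a Gaussian radius with the optimal variance and no extra term for the largest weight.

By (b), $r(\eta)/(B\Phi(t))\to1$ whenever $t\to\infty$ and $t/U\to0$. The convergence is uniform over exposure laws and catalogue sizes.

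By (c) and Lemma 2, the same limit holds for nonrandom matrices if, in addition, $\Phi(t)\gg\sqrt{t/U}$. In the Bernoulli model of StableDR, Lemma 2 gives $\Phi(t)\ge\min\{1,(t/\sum p_{u,i})^{1/2}\}$. The additional condition therefore holds there whenever the average propensity tends to zero.

**One rating per user suffices.** Replace $\kappa_u(\mathcal O_u)$ by the indicator of a single item drawn from it. The result is still a probability vector on the rated items of highest priority, with mean $\pi_u$ and independent of the errors. The upper bounds in Theorems 2 and 3 use nothing else, so they continue to hold.

## 4 Learning with Effective Propensities

The weights in Step 3 do not depend on the prediction model. They can be computed once and then used throughout training.

Let $\mathcal H$ be a finite family, each member of which is a prediction model together with an imputation. Assume that the errors of every member satisfy the conditions of Section 2.1 with the same $B$.

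**Theorem 4 (Generalization Bound).**

*(a) Let $0<\eta<1$ and $t=\log(4|\mathcal H|/\eta)$. With probability at least $1-\eta$, every $h\in\mathcal H$ satisfies*
$$
|\mathcal E_t(h)-\mathcal L(h)|\le B\,\Phi(t),\qquad |\mathcal E^{SN}_t(h)-\mathcal L(h)|\le 2B\,\Phi(t).
$$
*On this event, minimizers of $\mathcal E_t$ and $\mathcal E_t^{SN}$ have excess loss at most $2B\Phi(t)$ and $4B\Phi(t)$, respectively.*

*(b) For all laws $P_u$ and every integer $k\ge1$, there is a class of at most $2^k$ binary predictors with the following property. Under zero-one loss, every rule that selects a member has expected excess loss at least $\Phi(k)/16$ for some law of binary ratings, independent across users and of the exposures.*

Part (a) holds for all members simultaneously. It therefore covers any procedure that chooses the prediction and imputation models from $\mathcal H$ using the same data, including alternating updates.

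We next allow the exposure law to be learned. Fix in advance one solution of (1) for each possible law, and write $\Phi_Q$ for (2) computed from a law $Q$.

**Theorem 5 (Learned Exposure Laws).** *Fix $t>0$, and build $\mathcal E_t$ from an estimate $\hat P$ computed from the same exposures. The following statements hold on $\mathcal M$.*

*(a) Suppose that $P$ belongs to a given family of $M$ laws with independent users, and that $\hat P$ maximizes the likelihood over this family. Then*
$$
\mathbb P\big(|\mathcal E_t-\mathcal L|>B\,\Phi_{\hat P}(t)\big)\le2M\exp(-t).
$$
*Moreover, for $0<\eta<1$, with probability at least $1-\eta$,*
$$
\Phi_{\hat P}(t)\le\Big(1+\sqrt{2\log(M/\eta)/t}\Big)\Phi_P(t).
$$

*(b) Suppose that the users are divided into known groups, and that the users in each group share an arbitrary unknown exposure law. Let $\hat P_u$ be the empirical law of the rated sets in the group of $u$. Then*
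$$
\mathbb P\big(|\mathcal E_t-\mathcal L|>B\,\Phi_{\hat P}(t)\big)\le2\exp(-t/2).
$$

By the same union bound, Theorem 4(a) holds with $\Phi_{\hat P}$ in place of $\Phi$. One takes $t=\log(4M|\mathcal H|/\eta)$ in case (a), and $t=2\log(4|\mathcal H|/\eta)$ in case (b). In case (a), the complexity of the exposure model simply adds to that of the prediction model, up to a factor of at most $1+\sqrt2$ in the radius. In case (b), the radius is valid and computable from the data, but we do not claim that it is optimal.

## 5 Conclusion

For independent users with known exposure laws, effective propensities determine the limits of stable debiasing. They give the exact minimax variance of unbiased estimation and, when $1\ll\log(1/\eta)\ll U$, the leading constant of the minimax tail. Both limits are attained with nonnegative weights. This supports the form of weighting chosen in StableDR, although the optimal weights generally differ from inverse marginal propensities.

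Our optimality statements are worst-case, and other estimators can do better under particular error laws. For nonrandom matrices, we determine the minimax values only up to the stated additive terms. We do not cover exposure that reacts to the random part of a user's ratings. Problem (1) can be large when the exposure law has a large support, and we report no experiments.

## Appendix A: Proofs

When a single loss is being estimated, we may subtract $\hat{\mathcal E}$ and divide by $B$. In A.1, A.3, A.4 and A.6 we therefore take $\hat e=0$ and $B=1$.

### A.1 Auxiliary Lemmas

**Lemma 1 (Priority).** *Problem (1) has a solution, and $\pi_u$ is unique. If $P_u(S)>0$, then $\kappa_u(S)$ is supported on the maximizers of $z_{u,i}$ over $S$. Also, $\pi_{u,i}>0$ if and only if $p_{u,i}>0$. Finally, for any numbers $f_i\ge0$,*
$$
\mathbb E\max_{i\in\mathcal O_u}f_i\ \ge\ \sum_i\pi_{u,i}f_i, \tag{3}
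$$
*with equality if $f_i$ is a nondecreasing function of $z_{u,i}$.*

*Proof.* Omit the index $u$. The attainable vectors $\pi$ form a compact convex set, and the objective is strictly convex in $\pi$. This gives existence and uniqueness.

Suppose that $P(S)>0$, $\kappa_i(S)>0$ and $z_j>z_i$ for some $j\in S$. Moving mass in $\kappa(S)$ from $i$ to $j$ changes the objective at rate
$$
2P(S)(\pi_j/b_j-\pi_i/b_i)<0,
$$
which contradicts optimality.

Clearly $\pi_i\le p_i$. If $p_i>0$, choose $S\ni i$ with $P(S)>0$, and choose $j$ with $\kappa_j(S)>0$. Then $\pi_j>0$ and $z_i\le z_j<\infty$, so $\pi_i>0$.

For (3), take expectations in $\max_{i\in S}f_i\ge\sum_i\kappa_i(S)f_i$. By the support property, this is an equality almost surely when $f$ is nondecreasing in $z$. ∎

For $x\in[0,1]$ let $q(x)=1-\sqrt{1-x^2}$. Since $q(x)/x^2=1/(1+\sqrt{1-x^2})$ is increasing and at most one,
$$
q(x)\le x^2,\qquad q(cx)\le c^2q(x)\quad(0\le c\le1). \tag{4}
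$$
For $y\in[0,1]^{\mathcal D}$ define
$$
Y_u=\max_{i\in\mathcal O_u}y_{u,i},\qquad q_u(y)=\mathbb E\,q(Y_u),\qquad C_P(y)=\sum_u q_u(y).
$$

**Lemma 2 (Variational form).** *For $t>0$,*
$$
\Phi(t)=\max\{\langle b,y\rangle:\ y\in[0,1]^{\mathcal D},\ C_P(y)\le t\}. \tag{5}
$$
*Consequently, $\Phi(ct)\le\sqrt c\,\Phi(t)$ for $c\ge1$. Also, $\Phi(t)\ge\min\{1,\sqrt{t/N}\}$, where $N=\sum_u\mathbb P(\mathcal O_u\ne\emptyset)\le U$.*

*Proof.* Write
$$
k_{u,i}(\lambda)=\sqrt{b_{u,i}^2+\lambda^2\pi_{u,i}^2}-\lambda\pi_{u,i},\qquad G(\lambda)=\lambda t+\sum k_{u,i}(\lambda).
$$
By Cauchy–Schwarz, $b_{u,i}x-\lambda\pi_{u,i}q(x)\le k_{u,i}(\lambda)$ for all $x\in[0,1]$. Equality holds at
$$
x=y^\lambda_{u,i}:=(1+\lambda^2/z_{u,i}^2)^{-1/2}.
$$
If $y$ is feasible in (5), then $\sum\pi_{u,i}q(y_{u,i})\le t$ by (3). Hence $\langle b,y\rangle\le G(\lambda)$ for every $\lambda\ge0$.

For the converse, $y^\lambda$ is nondecreasing in $z$. The equality case of (3) and differentiation give
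$$
C_P(y^\lambda)=\sum\pi_{u,i}q(y^\lambda_{u,i})=t-G'(\lambda).
$$
Since $G(\lambda)\ge\lambda t$, the function $G$ has a minimizer on $[0,\infty)$. At this point $G'(\lambda)\ge0$ and $\lambda G'(\lambda)=0$. Thus $y^\lambda$ is feasible, and
$$
\langle b,y^\lambda\rangle=G(\lambda)-\lambda G'(\lambda)=\Phi(t).
$$

Both consequences follow from (4). For the first, divide a maximizer at level $ct$ by $\sqrt c$. For the second, use a constant vector $y$. ∎

**Lemma 3 (Hardest family).** *For every $y\in[0,1]^{\mathcal D}$ there are laws in $\mathcal M$, indexed by $s\in[-1,1]$ and supported on sign matrices, with $\mathbb E_s\delta_{u,i}=s\,y_{u,i}$ and the following property. The law $\mathbb P_s$ of the observed data satisfies*
$$
\frac{d\mathbb P_s}{d\mathbb P_0}=\prod_u(1+sX_u), \tag{6}
$$
*where $X_u$ is a function of user $u$'s data and $|X_u|=Y_u$. Under $\mathbb P_0$, the variables $X_u$ are independent and symmetric.*

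*Proof.* Construct the rows independently. For one user, label the items so that $y_1\ge\dots\ge y_I$, and put $y_0=1$. Take independent random signs $\zeta_0,\dots,\zeta_I$ with
$$
\mathbb E\zeta_0=s,\qquad \mathbb E\zeta_j=y_j/y_{j-1}\quad(j\ge1),
$$
where $0/0=0$. Set $\delta_j=\zeta_0\zeta_1\cdots\zeta_j$. Then $\mathbb E\delta_j=sy_j$.

Condition on a nonempty rated set $S$, and let $J$ be its smallest label. The observed errors are equivalent to $\delta_J$ together with the products $\delta_J\delta_j$ for $j\in S$. These products involve only the signs $\zeta_l$ with $l>J$. They are therefore independent of $\delta_J$, and their law does not depend on $s$.

The sign $\delta_J$ has mean $sy_J$, so this user's likelihood ratio is $1+sy_J\delta_J$. Take $X_u=y_J\delta_J$, and take $X_u=0$ when $S$ is empty. At $s=0$, the sign $\delta_J$ is fair given $S$, so $X_u$ is symmetric. ∎

**Lemma 4 (Testing).** *In Lemma 3, suppose that $q_u(y)<1$ for all $u$, and let*
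$$
v=\sum_u\frac{q_u(y)}{1-q_u(y)}.
$$
*Every test between $\mathbb P_{1}$ and $\mathbb P_{-1}$ has average error probability at least $\frac12\exp(-v-\sqrt{2v})$.*

*Proof.* Write $q_u=q_u(y)$. Let $\rho=\prod_u(1-q_u)$, so that $\rho\ge\exp(-v)$. Let $\mathbb P_*$ have density $\rho^{-1}\prod_u\sqrt{1-X_u^2}$ with respect to $\mathbb P_0$. Under $\mathbb P_*$, the $X_u$ are independent and symmetric, and they lie in $(-1,1)$.

Put $A=\sum_u\operatorname{artanh}X_u$. For $|x|<1$ we have $1\pm x=\sqrt{1-x^2}\exp(\pm\operatorname{artanh}x)$. The smallest average error probability is therefore
$$
\tfrac12\,\mathbb E_0\min\Big\{\prod_u(1+X_u),\prod_u(1-X_u)\Big\}
\ \ge\ \tfrac12\rho\,\mathbb E_*\exp(-|A|)
\ \ge\ \tfrac12\rho\exp\big(-\sqrt{\mathbb E_*A^2}\big).
$$
The last step is Jensen's inequality.

For $x=\tanh a$ with $a\ge0$,
$$
\sqrt{1-x^2}\,\operatorname{artanh}^2x=\frac{a^2}{\cosh a}\le\frac{2(\cosh a-1)}{\cosh a}=2q(x).
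$$
Hence $\mathbb E_*A^2\le\sum_u2q_u/(1-q_u)=2v$. ∎

### A.2 Proof of Theorem 1

The errors are independent of the exposures, so
$$
\mathbb E[\hat\kappa_{u,i}(\mathcal O_u)\delta_{u,i}]=\tilde\pi_{u,i}\,\mathbb E\delta_{u,i}.
$$
Multiply by $b_{u,i}/\hat\pi_{u,i}$ and sum over all pairs. Subtracting $\mathcal L-\hat{\mathcal E}=\sum b_{u,i}\mathbb E\delta_{u,i}$ gives the formula. ∎

### A.3 Proof of Theorem 2

**Upper bounds.** By Lemma 1, the PDR correction for user $u$ has magnitude at most $Z_u$, with equality when $\delta_{u,\cdot}\equiv1$. This proves attainment in (c). By independence and the equality case of (3),
$$
\operatorname{Var}(\mathcal E_{PDR})\le\sum_u\mathbb EZ_u^2=\sum\pi_{u,i}z_{u,i}^2=\sigma^2 .
$$

**Lower bound in (a).** Apply Lemma 3 with $y=cz$, where $c>0$ is small enough that $y\le1$. We may assume $\mathbb E_0T^2<\infty$. Unbiasedness and (6) give
$$
\mathbb E_0\Big[T\prod_u(1+sX_u)\Big]=s\langle b,y\rangle\qquad(-1\le s\le1).
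$$
Both sides are polynomials in $s$. Comparing coefficients gives $\mathbb E_0T=0$ and
$$
\mathbb E_0\Big[T\sum_uX_u\Big]=\langle b,y\rangle. \tag{7}
$$
Here $\langle b,y\rangle=c\sigma^2$, and
$$
\mathbb E_0\Big(\sum_uX_u\Big)^2=c^2\sum_u\mathbb EZ_u^2=c^2\sigma^2 .
$$
Cauchy–Schwarz now yields $\operatorname{Var}_0(T)\ge\sigma^2$.

**Lower bound in (b).** The laws in Lemma 3 are finite mixtures of nonrandom matrices. An estimator that is unbiased on $\mathcal M_0$ is therefore unbiased under these laws, and the preceding argument gives $\operatorname{Var}_0(T)\ge\sigma^2$.

Moreover, $\mathbb E_0[T\mid\delta]=\langle b,\delta\rangle$. This is a sum of $U$ independent terms bounded by $1/U$, so its variance is at most $1/U$. Thus
$$
\mathbb E_0\operatorname{Var}(T\mid\delta)\ge\sigma^2-1/U,
$$
and some fixed matrix has variance at least this large.

**Lower bound in (c).** Let $\psi'\ge0$ be the right derivative of $\psi$. Apply the derivation of (7) to user $u$ alone, with $y_{u,i}=c\,\psi'(z_{u,i})$ for a small $c>0$. Since $|X_u|\le c\,\psi'(Z_u)$,
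$$
\mathbb E_0\big[|T_u|\psi'(Z_u)\big]\ \ge\ \sum_i b_{u,i}\psi'(z_{u,i})\ =\ \mathbb E\big[Z_u\psi'(Z_u)\big].
$$
The equality is (3) for the nondecreasing function $z\psi'(z)$.

Convexity gives
$$
\psi(|T_u|)\ge\psi(Z_u)+\psi'(Z_u)(|T_u|-Z_u).
$$
Taking expectations yields $\mathbb E_0\psi(|T_u|)\ge\mathbb E\psi(Z_u)$. The supremum over nonrandom rows is at least this average. ∎

### A.4 Proof of Theorem 3

**Part (a).** We show that, for every $t>0$, the error exceeds $\Phi(t)$ with probability at most $2\exp(-t)$.

If $\lambda=0$, then $\mathcal E_t=0$ and $\Phi(t)=1\ge|\mathcal L|$. Suppose now that $\lambda>0$. Fix a user and omit the index $u$ on item quantities. Put
$$
\mu_i=\mathbb E\delta_i,\qquad T_u=\sum_iw_i\delta_i,\qquad \mathcal L_u=\sum_ib_i\mu_i .
$$
For $\pi_i>0$ let $a_i=\operatorname{arsinh}(z_i/\lambda)$. Then
$$
\lambda\pi_i\sinh a_i=b_i,\qquad \lambda\pi_i(\cosh a_i-1)=k_i(\lambda).
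$$
Jensen's inequality gives
$$
\exp(T_u/\lambda)\le1+\sum_{i:\pi_i>0}\kappa_i(\mathcal O_u)\big(\exp(a_i\delta_i)-1\big),
$$
and this also holds when $\mathcal O_u$ is empty. For $|x|\le1$ we have $\exp(ax)\le\cosh a+x\sinh a$. Therefore
$$
\mathbb E\exp(T_u/\lambda)\le1+\lambda^{-1}\sum_{i:\pi_i>0}\big(k_i(\lambda)+b_i\mu_i\big).
$$
If $\pi_i=0$, then $k_i(\lambda)+b_i\mu_i=b_i(1+\mu_i)\ge0$. We may thus extend the sum to all items. Using $1+x\le\exp x$, and then repeating the argument with $-\delta$, we obtain
$$
\mathbb E\exp\big(\pm(T_u-\mathcal L_u)/\lambda\big)\le\exp\Big(\lambda^{-1}\sum_ik_{u,i}(\lambda)\Big). \tag{8}
$$
The product of the right-hand sides over users is $\exp(\Phi(t)/\lambda-t)$. By independence and Markov's inequality, each tail has probability at most $\exp(-t)$.

**Part (b).** The upper bound is part (a). For the lower bound, suppose that $y$ meets the conditions of Lemma 4 with
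$$
v+\sqrt{2v}<t-\log4. \tag{9}
$$
Every test between $\mathbb P_1$ and $\mathbb P_{-1}$ then has average error greater than $2\exp(-t)=\eta$. Under these two laws, $\mathcal L=\pm\langle b,y\rangle$. If an estimator achieved a radius below $\langle b,y\rangle$, its sign would be a test with both errors at most $\eta$. Hence $r(\eta)\ge\langle b,y\rangle$.

Let $y^*$ attain (5). We make two choices of $y$.

First take $y=y^*/3$. By (4), $q_u(y)\le1/9$ and $\sum_uq_u(y)\le t/9$, so $v\le t/8$. For $t\ge\log20$ we have
$$
t/8+\sqrt t/2<t-\log4 .
$$
Thus (9) holds, and $r(\eta)\ge\Phi(t)/3$.

For the second choice, let $\varepsilon=(t/U)^{1/4}$. We may assume that $t>4$ and $\varepsilon<1/2$, since otherwise the second entry of the maximum is nonpositive.

At most $t/\varepsilon$ users have $q_u(y^*)>\varepsilon$. Set their rows of $y^*$ to zero. This lowers $\langle b,y^*\rangle$ by at most $t/(\varepsilon U)=\varepsilon^3$. By Lemma 2, $\Phi(t)\ge\varepsilon^2$, so the loss is at most $\varepsilon\Phi(t)$.

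Multiply the resulting vector by $c=(1-2/\sqrt t)\sqrt{1-\varepsilon}$, and call the result $y$. By (4),
$$
v\le \frac{c^2t}{1-\varepsilon}=(\sqrt t-2)^2 .
$$
With $x=\sqrt t-2$, it follows that $v+\sqrt{2v}\le x^2+4x=t-4$. Thus (9) holds, and
$$
r(\eta)\ge c(1-\varepsilon)\Phi(t)\ge\big(1-2/\sqrt t-2\varepsilon\big)\Phi(t).
$$

**Part (c).** The upper bound holds because $\mathcal M_0\subset\mathcal M$.

Suppose that $T$ achieves radius $r$ with failure probability $\eta$ on $\mathcal M_0$. Under any law in $\mathcal M$, conditioning on $\delta$ shows that $|T-\langle b,\delta\rangle|\le r$ with probability at least $1-\eta$. Hoeffding's inequality gives
$$
\mathbb P\big(|\langle b,\delta\rangle-\mathcal L|>\sqrt{2t/U}\big)\le2\exp(-t)=\eta .
$$
Hence $r(2\eta)\le r+\sqrt{2t/U}$. ∎

### A.5 Proof of Theorem 4

**Part (a).** Let $W=\sum w_{u,i}$. Apply Theorem 3(a) to each $h\in\mathcal H$, and also to the constant deviation $\delta\equiv B$. The last application gives $|W-1|\le\Phi(t)$. The total failure probability is at most
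$$
2(|\mathcal H|+1)\exp(-t)\le\eta .
$$
Because the weights are nonnegative, $|\mathcal E_t^{SN}(h)-\mathcal E_t(h)|\le B|W-1|$. This proves both uniform bounds. The excess loss of a minimizer is at most twice the uniform error.

**Part (b).** Let $y$ be one quarter of a maximizer in (5) at level $k$. By (4), $q_u(y)\le1/16$ and $\sum_uq_u(y)\le k/16$.

Assign the users one at a time to $k$ groups, always choosing a group with the smallest current sum of $q_u(y)$. That smallest sum is at most $1/16$, so every final group sum is at most $1/8$.

Let the class consist of the predictors that output a single sign $h_g$ on all pairs of users in group $g$. Draw independent fair signs $s_1,\dots,s_k$. Generate the ratings of each user in group $g$ by the construction in Lemma 3, with parameter $s_g$.

The expected zero-one loss of $h$ on such a pair is $(1-h_gs_gy_{u,i})/2$. The excess loss of $h$ is therefore
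$$
\sum_{g=1}^k\mathbf 1\{h_g\ne s_g\}\sum_{u\in g}\sum_ib_{u,i}y_{u,i}.
$$
Data outside group $g$ are independent of $s_g$ and of the data inside the group. Lemma 4 applies to the group with $v\le2/15$. Every selection rule thus has
$$
\mathbb P(h_g\ne s_g)\ge\tfrac12\exp\big(-2/15-\sqrt{4/15}\big)>\tfrac14 .
$$
The excess loss, averaged over the signs, is at least $\langle b,y\rangle/4=\Phi(k)/16$. Some fixed choice of signs attains at least this average. ∎

### A.6 Proof of Theorem 5

**Part (a).** For a candidate law $Q$, let $F_Q$ be the event that the estimator built from $Q$ has error greater than $\Phi_Q(t)$. If the exposures had law $Q$, this event would have probability at most $2\exp(-t)$, by A.4.

On the event $\hat P=Q$, the observed exposure pattern is at least as likely under $Q$ as under $P$. The error law and the target are the same in both cases. Hence
$$
\mathbb P(F_Q,\ \hat P=Q)\le2\exp(-t).
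$$
Summing over $Q$ proves the first claim.

For the second claim, put
$$
H(P,Q)^2=\sum_u\sum_S\big(\sqrt{P_u(S)}-\sqrt{Q_u(S)}\big)^2 .
$$
Markov's inequality, applied to the square root of the likelihood ratio, gives
$$
\mathbb P(\hat P=Q)\le\prod_u\sum_S\sqrt{P_u(S)Q_u(S)}\le\exp\big(-H(P,Q)^2/2\big).
$$
By a union bound, $H:=H(P,\hat P)\le\sqrt{2\log(M/\eta)}$ with probability at least $1-\eta$.

Since $0\le q\le1$, the triangle inequality in $\ell_2$ gives $\sqrt{C_P(y)}\le\sqrt{C_{\hat P}(y)}+H$ for every $y$. Lemma 2 then yields
$$
\Phi_{\hat P}(t)\le\Phi_P\big((\sqrt t+H)^2\big)\le(1+H/\sqrt t)\,\Phi_P(t).
$$

**Part (b).** We use the permanent inequality of Carlen, Lieb and Loss (2006), in the following form. If $\tau$ is a uniform random permutation of $\{1,\dots,n\}$ and $f_1,\dots,f_n$ are nonnegative functions, then
$$
\mathbb E\prod_{u=1}^nf_u(\tau(u))\le\prod_{u=1}^n\Big(\frac1n\sum_{j=1}^nf_u(j)^2\Big)^{1/2}. \tag{10}
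$$

Condition on the multiset of rated sets in each group. This fixes $\hat P$, the retention rules and $\lambda$. The sets are then assigned to users by uniform permutations, independently across groups. The case $\lambda=0$ is immediate, so suppose $\lambda>0$.

Let $f_u(j)$ be the expectation, over the errors, of $\exp(\pm(T_u-\mathcal L_u)/(2\lambda))$ when user $u$ receives the $j$th set of the group. By Jensen's inequality, the average of $f_u(j)^2$ over $j$ is at most the left-hand side of (8) under the law $\hat P_u$. Combining (8) and (10) gives, conditionally,
$$
\mathbb E\exp\Big(\pm\frac{\mathcal E_t-\mathcal L}{2\lambda}\Big)\le\exp\Big(\frac{\Phi_{\hat P}(t)}{2\lambda}-\frac t2\Big).
$$
By Markov's inequality, each tail has conditional probability at most $\exp(-t/2)$. Averaging over the multisets completes the proof. ∎

### A.7 Proof of Proposition 1

The ideal loss is 1. All marginal propensities have a common value $p$, with $UIp=I+U-1$. The imputation is constant, so the true propensities satisfy the StableDR constraint.

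With probability $(1-1/U)^{U-1}\ge\exp(-1)$, exactly one user $u_0$ rates all items. There are then exactly $I+U-1$ observations, so all four estimators equal the mean of the observed errors. The observed deviations sum to $(-1)^{u_0}(I-1)$. The error is therefore
$$
\frac{U^2-1}{U^2+U-1}\ge\frac35 .
$$

By symmetry and the uniqueness in Lemma 1, $\pi_{u,i}=1/I$. Hence $\sigma^2=1/U$, and the claim about PDR follows from Theorems 1 and 2. ∎
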